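# On the Limiting Bias of Linear Models Trained on Sampled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed generalization in linear classifiers has been traced to the limit of the bias. When support vectors are planted, this limit is close to half the logarithm of the ratio of positive to negative support vectors. We ask what the ratio and the limit are when the data are sampled. For a general class of densities, in every dimension $d\ge2$, the large-sample law of the limiting bias has cubic tails. The two tails have the same constant, whatever the split of the support vectors. For Gaussian features, its conditional law is exactly Student's with three degrees of freedom, and it does not concentrate in high dimension. In that limit, a class imbalance $R$ produces a support-vector ratio of only about $\frac32\log R$. The limiting bias then has mean about $\frac12\log\log R$ and standard deviation about $\pi\sqrt{\log R}$, so its sign becomes a fair coin as $R$ grows.

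## 1 Introduction

A linear classifier trained by gradient descent on separable data keeps moving long after its training error vanishes. It approaches the hard-margin SVM at logarithmic speed (Soudry et al., 2018).

Vedantam, Das and Lakshminarayanan (2026) connect this slow motion to delayed generalization. When the SVM passes through the origin, the bias converges to $b_\infty=-\log\delta$, where $\delta$ is a weighted support-vector imbalance. Their lower bound on the generalization time is exponential in $|b_\infty|$. Their synthetic experiments plant 700 support vectors and confirm the *counting rule*

$$b_\infty\approx\tfrac12\log\big(|\mathcal S^+|/|\mathcal S^-|\big).\tag{1}$$

A sample from a density has at most $d+1$ support vectors, and the experimenter does not choose their labels.

**Our contribution.** We determine the laws of both sides of (1) for sampled data.

**Question 1.** Do the support-vector counts determine the limiting bias?

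**Answer.** No, not even its sign. The large-sample limit is an explicit function of a random Radon partition (Theorem 4.1). Given any counts, its two tails are asymptotic to the same multiple of $x^{-3}$ (Theorem 4.2). For Gaussian features, an exact Student law holds at finite sample size (Theorem 4.3).

**Question 2.** How much of a class imbalance reaches the support vectors and the bias?

**Answer.** Very little. For Gaussian features in high dimension we find both limits at every imbalance (Theorem 4.4). The support-vector ratio is logarithmic in the imbalance, and the spread of the bias grows faster than its mean (Theorem 4.5).

**Numerical values.** An imbalance of about $130{,}000:1$ gives a support-vector ratio of about $10:1$ (Section 5).

## 2 Related Work

Soudry et al. (2018) characterize the residual of gradient descent on a fixed dataset, and Ji and Telgarsky (2021) bound it. Wu and Chang (2003) proposed the support-vector ratio as a cause of skewed SVM boundaries. Total support-vector counts are studied by Liu (2019) and Hsu et al. (2021).

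The closest work to Question 2 is Lyu, Zhou and Zhong (2025), who find the class-wise logit distributions of the SVM on imbalanced Gaussian mixtures in proportional dimension. Our equations (6) are mean-field equations of that kind, whose balanced version goes back to Opper et al. (1990). To our knowledge, the law of the residual bias and the $\frac32\log R$ law are new. Mean-field equations alone cannot give the former, since it stays random.

We use several known ideas. Poisson limits of linear programming estimators are due to Smith (1994) and Knight (2001). Adams et al. (2022) relate support vectors to Radon partitions. The Mecke and Blaschke–Petkantschin formulas are standard in stochastic geometry (Schneider and Weil, 2008).

## 3 Model Setup and Notation

Let $d\ge2$ and $k=d+1$. The $N$ training points $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ are i.i.d. The population is separable through the origin with a gap $\gamma\ge0$. After a rotation,

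$$x=\big(y(\gamma/2+h),\ \xi\big),\qquad h>0,\quad \xi\in\mathbb R^{d-1}.$$

Thus $h$ is the excess margin and $\xi$ is the position along the boundary.

**Assumption 3.1 (Boundary density).** The triple $(y,h,\xi)$ has a density $f_y(h,\xi)\le Ce^{-c|\xi|^2}$. As $h\downarrow0$, it converges for almost every $\xi$ to $f_y(\xi)$. The functions $f_+$ and $f_-$ are continuous almost everywhere and positive on a common ball.

This includes the uniform distribution on a cube with a gap, used by Vedantam et al. The *class imbalance* is $R=\int f_+/\int f_-$. For mirror-image classes it is the ratio of the class probabilities.

**Assumption 3.2 (Gaussian features).** Assumption 3.1 holds, and $\xi$ is standard Gaussian and independent of $(y,h)$.

**Model:** We predict the sign of $w\cdot x+b$. Write $v=(w,b)$ and $z_i=y_i(x_i,1)$.

**Loss and Update:** Gradient descent is run on $\mathcal L(v)=\sum_i e^{-z_i\cdot v}$ from any $v(0)$, with constant step $\eta\le 1/(2\mathcal L(v(0))\max_i|z_i|^2)$.

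Let $\hat v=(\hat w,\hat b)$ minimize $|v|$ subject to $z_i\cdot v\ge1$ for all $i$. Let $\mathcal S=\mathcal S^+\cup\mathcal S^-$ index the tight constraints, split by label. Call the sample *regular* if $(z_i)_{i\in\mathcal S}$ is a basis of $\mathbb R^{d+1}$ and $\hat v=\sum_{\mathcal S}\alpha_iz_i$ with all $\alpha_i>0$. For a regular sample,

$$v(t)=\hat v\log t+\tilde v+o(1),\qquad \eta e^{-z_i\cdot\tilde v}=\alpha_i\quad(i\in\mathcal S).\tag{2}$$

This is due to Soudry et al., and Appendix B.1 includes a short proof. Write $\tilde v=(\tilde w,\tilde b)$.

The SVM of a sample need not pass through the origin, so we measure the bias relative to it.

**Definition 3.3 (Limiting bias).** Let $D(t)=b(t)/|w(t)|$ and $\hat D=\hat b/|\hat w|$ be the signed offsets. For a regular sample,

$$b_\infty=\lim_{t\to\infty}|w(t)|\,\big(D(t)-\hat D\big)=\tilde b-\hat b\,\frac{\hat w\cdot\tilde w}{|\hat w|^2}.$$

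When $\hat b=0$, this is the limit $-\log\delta$ of Vedantam et al., where $\delta^2=\sum_{\mathcal S^-}e^{\tilde w\cdot x_i}\big/\sum_{\mathcal S^+}e^{-\tilde w\cdot x_i}$.

The limiting bias sets the time the hyperplane needs to settle. Let $T(\epsilon)$ be the last time at which $|D(t)-\hat D|$ exceeds $\epsilon$ times the margin $1/|\hat w|$. If $b_\infty\neq0$, then (2) gives $\epsilon\log T(\epsilon)\to|b_\infty|$ as $\epsilon\to0$.

## 4 Counting Support Vectors Does Not Predict the Bias

### 4.1 Theoretical Result on the Support Vectors

Put $\zeta=y(\xi,1)\in\mathbb R^d$. Let $\Pi$ be a Poisson process of points $(y,h,\xi)$ with intensity $f_y(\xi)\,dh\,d\xi$ on $h>0$. Consider the following linear program in $G\in\mathbb R$ and $V=(V_\xi,V_b)\in\mathbb R^d$:

$$\text{maximize }G\quad\text{subject to}\quad h+V\cdot\zeta\ge G\ \text{ for all points of }\Pi.\tag{3}$$

We will show that almost surely it has a unique solution with exactly $k$ tight points. Their vectors $\zeta_i$ span $\mathbb R^d$ and satisfy $\sum q_i\zeta_i=0$ for a unique probability vector $q$, which is positive. Thus the labels form the Radon partition of $\xi_1,\dots,\xi_k$.

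Let $K^\pm$ count the tight points of each label. Define $\ell\in\mathbb R^k$, $U=(U_\xi,U_b)\in\mathbb R^d$ and $\beta$ by

$$\ell_i=-\log q_i+\sum_jq_j\log q_j,\qquad \zeta_i\cdot U=\ell_i,\qquad \beta=U_b.\tag{4}$$

The system for $U$ has a unique solution because $q\cdot\ell=0$.

**Theorem 4.1.** *Let Assumption 3.1 hold and $N\to\infty$. The sample is regular with probability tending to one, and*

$$\big(|\mathcal S^+|,|\mathcal S^-|,b_\infty\big)\Rightarrow(K^+,K^-,\beta).$$

*If $\gamma=0$, then also $\hat b\Rightarrow V_b/G$. If $\gamma>0$ and $\log\eta=o(N)$, then $b_\infty+\log\delta\to0$ in probability.*

Appendix B.2 proves this.

If $q$ is constant on each class, then $\ell_i=\frac{y_i}2\log(K^+/K^-)$, and (4) is exactly the counting rule. For sampled data the weights are unequal. The classifier must tilt to fit them, and the tilt moves the bias.

### 4.2 Large Biases Have No Preferred Sign

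**Theorem 4.2.** *Let Assumption 3.1 hold. For each $j\in\{1,\dots,d\}$ there is $C_j\in(0,\infty)$ such that, as $x\to\infty$,*

$$\mathbb P(K^+=j,\ \beta>x)\sim\mathbb P(K^+=j,\ \beta<-x)\sim C_j\,x^{-3}.$$

Appendix B.4 proves this.

The counting rule never predicts more than $\frac12\log d$ in absolute value, whereas $|\beta|$ has an infinite third moment. Large values occur when the $\xi_i$ nearly lie in an affine hyperplane of $\mathbb R^{d-1}$. Their thickness $u$ has density of order $u^2$ near zero, and the tilt is of order $1/u$.

### 4.3 An Exact Law for Gaussian Features

Let $\mathsf T$ have density $\frac2\pi(1+x^2)^{-2}$. This is Student's law with three degrees of freedom, scaled to variance one.

**Theorem 4.3.** *Let Assumption 3.2 hold, with $d\ge3$ and $N\ge d+1$. Condition on the sample being regular, and on $\mathcal S$, $\hat v$ and $(y_i,h_i,\alpha_i)_{i\in\mathcal S}$. Then $b_\infty$ has the law of $\mu_N+\sigma_N\mathsf T$. The parameters $\mu_N$ and $\sigma_N$ are the functions of the conditioning variables given in (12), and $\sigma_N>0$ almost surely.*

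Appendix B.5 proves this. So even the SVM together with all its dual coefficients leaves the sign of $b_\infty$ undetermined.

### 4.4 Effect of Class Imbalance

Let $Z$ be standard normal with density $\varphi$, and define

$$J_j(c)=\mathbb E(c+Z)_+^j/j!,\qquad m(c)=J_1(c)/J_2(c).\tag{5}$$

For each $R>0$ there is a unique pair $c=(c_+,c_-)$ with

$$R\,J_2(c_+)=J_2(c_-),\qquad m(c_+)+m(c_-)=2(c_++c_-).\tag{6}$$

Put $\pi_+=R/(1+R)$, $\pi_-=1/(1+R)$ and $W(c)=\sum_y\pi_yJ_1(c_y)$. Let the scalars $(y,g,a)$ have density

$$p_c(y,g,a)=\frac{\pi_y\,\varphi(g+a)}{W(c)}\,\mathbf 1\{g>0,\ a>-c_y\}.\tag{7}$$

They describe a typical support vector: $g$ is its rescaled dual weight, and $a$ is its signed position along the tilt of the SVM.

Set $\ell=-\log g+\mathbb E[g\log g]/\mathbb Eg$. Let $(\mu,\lambda)$ minimize $\mathbb E(\ell-\mu y-\lambda a)^2$, and call the minimum $\Delta$. Define

$$r(R)=\frac{m(c_+)}{m(c_-)},\qquad \hat\beta(R)=\frac{c_--c_+}{c_-+c_+},\qquad \mu(R)=\mu,\qquad \sigma(R)^2=\frac{\Delta\,\mathbb Ea^2}{\operatorname{Var}(ya)}.$$

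**Theorem 4.4.** *Let Assumption 3.2 hold with $R$ fixed. As $d\to\infty$,*

$$K^+/K^-\to r(R)\quad\text{and}\quad V_b/G\to\hat\beta(R)\quad\text{in probability},\qquad \beta\Rightarrow\mu(R)+\sigma(R)\,\mathsf T.$$

*Moreover $\sigma(R)>0$, $r$ is strictly increasing, and $r(1)=1$.*

Appendix B.6 proves this. For balanced classes the counting rule therefore tends to zero, while the bias keeps fluctuations of order one.

**Theorem 4.5.** *As $R\to\infty$,*

$$r(R)=\tfrac32\log R-\tfrac{15}4\log\log R+O(1),\qquad \hat\beta(R)\to5,$$

$$\mu(R)=\tfrac12\log\log R+O(1),\qquad \sigma(R)\sim\pi\sqrt{\log R}.$$

*In particular, $\mathbb P(\mu(R)+\sigma(R)\mathsf T>0)\to\frac12$.*

Appendix B.7 proves this.

The counting rule gets the leading order of the mean right, but the fluctuations are much larger than the mean. The main systematic effect of the imbalance is on the SVM itself. For $\gamma=0$ and extreme imbalance, it is displaced toward the minority class by five times its own margin.

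## 5 Numerical Values

The table evaluates the formulas of Section 4.4 at five values of $c_+$. The entries are approximate evaluations of one-dimensional integrals. No simulations were run, and no proof uses these numbers.

| $c_+$ | $R$ | $r(R)$ | rule (1) | $\mu(R)$ | $\sigma(R)$ | $\mathbb P(\mu+\sigma\mathsf T>0)$ |
|---|---|---|---|---|---|---|
| $0.639$ | $1$ | $1$ | $0$ | $0$ | $1.30$ | $0.50$ |
| $0$ | $5.3$ | $1.58$ | $0.23$ | $0.05$ | $1.65$ | $0.52$ |
| $-1$ | $93$ | $3.16$ | $0.58$ | $0.01$ | $3.0$ | $0.50$ |
| $-2$ | $2.6\times10^3$ | $5.87$ | $0.89$ | $-0.11$ | $4.8$ | $0.49$ |
| $-3$ | $1.3\times10^5$ | $9.89$ | $1.15$ | $-0.18$ | $6.8$ | $0.48$ |

At each tabulated imbalance, the sign of the limiting bias is already close to a fair coin.

## 6 Conclusion and Limitations

For sampled data, the limiting bias depends on the shape of the support-vector configuration, and the counts do not predict it. This is consistent with the theorems of Vedantam et al., but it shows that the counting rule does not carry over from planted to sampled support vectors.

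Our limits are taken in order: first $t$, then $N$, then $d$, then $R$. Only Theorem 4.3 is a finite-sample statement, and Theorems 4.3–4.5 need Gaussian features. For $\gamma>0$, the nearest non-support vectors have normalized margin $1+O(1/N)$, so (2) may need exponentially many steps to become accurate. We do not describe the earlier trajectory. We also study only the offset of the hyperplane, while test accuracy depends on its direction too.

# Supplementary Materials

## A Notation

- $n=d-1$ and $k=n+2$.
- For $k$ support vectors or tight points, $y\in\{\pm1\}^k$ lists the labels and $\mathbf 1$ is the all-ones vector.
- $\Xi$ is the $k\times n$ matrix with rows $y_i\xi_i$, so that $[\Xi,y]$ has rows $\zeta_i$.
- $\nu=q/|q|$.
- $P_E$ is the orthogonal projection onto a subspace $E$.
- Measures and determinants on subspaces use orthonormal coordinates.

## B Proofs

### B.1 The residual in boundary coordinates

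*Proof of (2).* The step-size bound and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ show that the loss never increases. Put $p_t=\hat v\log t+\tilde v$ and $e_t=v(t)-p_t$. Non-support vectors have $z_i\cdot\hat v>1$, so $p_{t+1}=p_t-\eta\nabla\mathcal L(p_t)+O(t^{-\theta})$ for some $\theta>1$. Hence

$$e_{t+1}=(I-\eta H_t)e_t+O(t^{-\theta}),$$

where $H_t$ is the average Hessian on the segment from $p_t$ to $v(t)$.

For large $t$ we have $0\preceq\eta H_t\preceq I$, because $\mathcal L$ is convex and $\nabla^2\mathcal L\preceq\mathcal L\max_i|z_i|^2I$. So $e_t$ is bounded. Since the support vectors span, it follows that $H_t\succeq cI/t$ for some $c>0$. Therefore $e_t\to0$. ∎

**Lemma B.1.** *The sample is regular with support set $\mathcal S$ if and only if $|\mathcal S|=k$, the matrix $[\mathbf 1,\Xi,y]$ is invertible, and the solution $(G,V)$ of $h_i+V\cdot\zeta_i=G$, $i\in\mathcal S$, satisfies the following.*

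*(i) $h_j+V\cdot\zeta_j>G$ for all $j\notin\mathcal S$.*

*(ii) With $\kappa=(\gamma/2+G)/(1+|V|^2)$, the solution $q$ of $\sum q_i=1$, $\sum q_i\zeta_i=\kappa V$ is positive.*

*In that case $\hat v=(1,V)/(\gamma/2+G)$ and $\alpha=|\hat v|^2q$. If $U$ is the unique vector for which $\zeta_i\cdot U+\log q_i$ is constant on $\mathcal S$, then*

$$b_\infty=U_b-\frac{V_b\,(V_\xi\cdot U_\xi)}{1+|V_\xi|^2}.\tag{8}$$

*Proof.* We have $z_i=(\gamma/2+h_i,\zeta_i)$. Under the stated conditions,

$$\sum q_i(\gamma/2+h_i)=\gamma/2+G-\kappa|V|^2=\kappa.$$

Thus $\kappa>0$ and $\sum q_iz_i=\kappa(1,V)$. Together with (i), these are the KKT conditions for the stated $\hat v$. The matrix with rows $z_i$ is invertible, because its column space contains that of $[\mathbf 1,\Xi,y]$.

Conversely, for a regular sample the first coordinate of $\hat v=\sum\alpha_iz_i$ is positive. So $\hat v$ has the stated form, and the steps reverse.

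The formula in Definition 3.3 is unchanged when a multiple of $\hat v$ is added to $\tilde v$. Choose the multiple that makes the first coordinate zero. By (2) the result is $(0,U)$, which gives (8). ∎

### B.2 The Poisson limit

*Proof of Theorem 4.1.*

**The linear program.** For each $M$, only finitely many points of $\Pi$ have $h\le M(1+|\zeta|)$. So the concave function $V\mapsto\min_\Pi(h+V\cdot\zeta)$ is locally a minimum of finitely many affine functions. Both labels occur densely in the common ball, so finitely many of the $\zeta$ contain $0$ in the interior of their convex hull. The function therefore attains its maximum.

At a maximizer, $0$ is a convex combination of tight vectors $\zeta_i$. Almost surely any $d$ of the $\zeta$ are linearly independent. Carathéodory's theorem then gives exactly $k$ affinely independent tight vectors with positive weights $q_i$. These determine $(G,V)$. Since the heights have a density, no other point is tight.

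For any $V'$ we have $\sum q_i(h_i+V'\cdot\zeta_i)=G$, and the $k$ terms in parentheses are equal only if $V'=V$. This proves uniqueness. It also shows that exactly one $k$-subset of $\Pi$ satisfies the conditions of Lemma B.1 with $\kappa$ replaced by $0$.

**Coupling.** Fix $\epsilon>0$. Choose $M$ so that, with probability at least $1-\epsilon$, it bounds $|G|$, $|V|$ and the tight heights.

The rescaled sample $\{(y_i,Nh_i,\xi_i)\}$ has intensity $f_y(h/N,\xi)\le Ce^{-c|\xi|^2}$. Choose $H\ge M$ so that, for every $N$, the expected number of its points with $H<h\le M(1+|\zeta|)$ is at most $\epsilon$.

On $\{h\le H\}$, the intensity converges in $L^1$ to that of $\Pi$. By the Poisson approximation to the binomial, the two processes can be coupled to agree there with probability $1-o(1)$.

Outside an event of probability $2\epsilon+o(1)$, the tight points of $\Pi$ are then sample points. They satisfy Lemma B.1(i) with $(G/N,V/N)$ in place of $(G,V)$. The right side $\kappa V/N$ in (ii) tends to zero, so the weights in (ii) converge to $q>0$. The sample is therefore regular with this support set. By (8), $b_\infty\to\beta$. If $\gamma=0$, then $\hat b=V_b/G$.

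If $\gamma>0$, then $\hat b=O(1/N)$ and $\tilde v=(0,U)+(\log\eta+O(1))\hat v$, with $U$ as in Lemma B.1. Hence $\tilde b\to\beta$. By (2),

$$-\log\delta=\tilde b+\tfrac12\log\Big(\sum_{\mathcal S^+}\alpha_i\Big/\sum_{\mathcal S^-}\alpha_i\Big).$$

The last term tends to zero because $q\cdot y=0$. Letting $\epsilon\to0$ completes the proof. ∎

### B.3 The density of the tight points

We use three facts.

*Mecke formula.* The expected sum of a function over ordered $k$-tuples of distinct Poisson points equals its expected integral against the $k$-fold intensity, with the tuple added to the process.

*Blaschke–Petkantschin formula.* Take $j$ vectors in a $(j+1)$-dimensional space, written as the columns of $A$. Their Lebesgue measure equals $|\det A|\,dA\,d\nu$. Here the unit normal $\nu$ ranges over a hemisphere, and $dA$ and $\det A$ are taken within $\nu^\perp$.

*Thickness coordinate.* Let $A$ be square and $x\neq0$. Choose coordinates in the target space with $x$ on the first axis. Let $\omega$ be a unit vector orthogonal to all rows but the first, chosen as a function of those rows, and let $\mathrm{vol}$ be their volume. Let $u$ be the component of the first row along $\omega$. Then $u$ is a Lebesgue coordinate of $A$, and

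$$A^{-1}x=|x|\,\omega/u,\qquad |\det A|=|u|\,\mathrm{vol}.\tag{9}$$

List the tight points of (3) in random order. Given $(G,V)$, no other point violates the constraints with probability $e^{-\Psi(G,V)}$, where

$$\Psi(G,V)=\sum_y\int(G-V\cdot\zeta)_+\,f_y(\xi)\,d\xi.$$

Put $E=\{y,\nu\}^\perp$ and $A=P_E\Xi$. The change of variables from the $k$ heights to $(G,V)$ has Jacobian

$$|\det[\mathbf 1,\Xi,y]|=\sqrt k\,(\nu\cdot\mathbf 1)\,|\det A|.$$

Apply the Mecke formula, and then the Blaschke–Petkantschin formula in $y^\perp$. The law of $(y,\nu,\Xi,G,V)$ is

$$\frac{\sqrt k}{k!}\,(\nu\cdot\mathbf 1)\,(\det A)^2\,e^{-\Psi(G,V)}\prod_{i=1}^k f_{y_i}(\xi_i)\,\mathbf 1\{G>V\cdot\zeta_i\}\ \,d\nu\,d\Xi\,dG\,dV.\tag{10}$$

Here $\nu$ ranges over the positive unit vectors of $y^\perp$, and the columns of $\Xi$ range over $\nu^\perp$.

### B.4 Cubic tails

*Proof of Theorem 4.2.* Fix $y$ with $j$ positive entries. Write $\Xi=y\bar\xi^\top+A$, where $\bar\xi$ is the centroid of the $\xi_i$. Projecting (4) onto $E$ and onto $y$ gives

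$$\beta=\beta_0-\bar\xi\cdot A^{-1}P_E\ell,\qquad \beta_0=y\cdot\ell/k.\tag{11}$$

The vector $\ell$ depends only on $\nu$, and $|\ell|\le C(1+\sum|\log\nu_i|)$ has all moments under $d\nu$. Also, $P_E\ell=0$ only if $\nu$ is constant on each class. Since $k\ge3$, this is a null set.

Because $\sum\nu_i\zeta_i=0$, the indicators in (10) force $G>0$. On $\{G\ge0\}$, the function $\Psi$ is continuous and positively homogeneous. By the common-ball assumption it vanishes only at the origin, so $\Psi\ge c(G+|V|)$. Hence

$$\int_{G>0}e^{-\Psi}\prod_i\mathbf 1\{G>V\cdot\zeta_i\}\,dG\,dV$$

is a bounded, positive, continuous function of $(\xi_i)$. It follows that $(\nu,\bar\xi,A)$ has a density $(\det A)^2\mathcal D$ with

$$\mathcal D\le Ce^{-c(|\bar\xi|^2+\|A\|_F^2)}.$$

In particular $\mathbb P(|\beta_0|\ge x/2)=O(x^{-4})$, and we may discard this event.

Apply (9) to the vector $P_E\ell$. Then $\beta=\beta_0-Q/u$, where $Q=|P_E\ell|\,\bar\xi\cdot\omega$ does not depend on $u$. The event $\{\beta>x\}$ says that $u$ lies between $0$ and $-Q/(x-\beta_0)$. The event $\{\beta<-x\}$ says that $u$ lies between $0$ and $Q/(x+\beta_0)$.

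Each $\xi_i$ is a translate of $\bar\xi$, and $f_\pm$ are continuous almost everywhere. So $\mathcal D$ is continuous in $u$ at $0$ for almost every value of the other coordinates. On either of the two intervals, therefore,

$$x^3\int u^2\,\mathcal D\,du\ \longrightarrow\ \tfrac13|Q|^3\,\mathcal D|_{u=0}.$$

The left side is at most $\frac83|Q|^3\sup_u\mathcal D$, which is integrable against $\mathrm{vol}^2$ in the other coordinates. By dominated convergence, both tails are asymptotic to

$$\frac1{3x^3}\int\mathrm{vol}^2\,|Q|^3\,\mathcal D|_{u=0}.$$

The integral is positive, as one sees by taking $\bar\xi$ in the common ball and $A$ small. Summing over $y$ gives $C_j$. ∎

### B.5 The Student law

*Proof of Theorem 4.3.* Fix $\mathcal S$ and use Lemma B.1. Change variables from $(h_i)_{i\in\mathcal S}$ to $(G,V)$, with Jacobian $|\det[\mathbf 1,\Xi,y]|$. Integrating out the other points under (i) gives a factor that depends only on $(G,V)$.

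Write $V_\xi=-\tau e$ with $|e|=1$ and, almost surely, $\tau>0$. Split $\Xi$ into $a=\Xi e\in\mathbb R^k$ and its restriction $\Xi'$ to $e^\perp$. The heights $h_i=G-y_iV_b+\tau a_i$ do not involve $\Xi'$. Given $(y,G,V,a)$, the density of $\Xi'$ is thus proportional to

$$e^{-\|\Xi'\|_F^2/2}\,\big|\det[\mathbf 1,a,y,\Xi']\big|\,\mathbf 1\{q>0\}.$$

Put $a^\circ=a+\kappa\tau\mathbf 1$, $y^\circ=y-\kappa V_b\mathbf 1$ and $F=\operatorname{span}(a^\circ,y^\circ)$. The equations in (ii) say that $\nu$ is orthogonal to $F$ and to the columns of $\Xi'$. Let $F'=F^\perp\cap\nu^\perp$, and let $B=P_{F'}\Xi'$, a square matrix of size $n-1$.

The determinant above equals $|\det B|$ times a function of $(a^\circ,y^\circ,\nu)$. The Blaschke–Petkantschin formula in $F^\perp$ contributes a second factor $|\det B|$.

Now condition also on $\nu$, which gives exactly the conditioning in the theorem. Then $B$ has density proportional to $(\det B)^2e^{-\|B\|_F^2/2}$, and $P_F\Xi'$ is an independent standard Gaussian matrix.

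Write $U_\xi=u_1e+u'$ with $u'\perp e$, and define $\ell$ from $q$ as in (4). Then

$$u_1a^\circ+U_by^\circ+\Xi'u'=\ell,$$

because the two sides differ by a constant vector and both are orthogonal to $q$. Projecting onto $F'$ gives $u'=B^{-1}P_{F'}\ell$. By (9), $|u'|=|P_{F'}\ell|/\chi$, where $\chi>0$ has density proportional to $\chi^2e^{-\chi^2/2}$.

Let $\psi\in F$ satisfy $\psi\cdot y^\circ=1$ and $\psi\cdot a^\circ=\tau V_b/(1+\tau^2)$. By (8), $b_\infty=\psi\cdot\ell-\psi\cdot\Xi'u'$. Given $B$, the last term is centered Gaussian with standard deviation $|\psi||u'|$. Since $Z/\chi$ has the law of $\mathsf T$, the theorem holds with

$$\mu_N=\psi\cdot\ell,\qquad \sigma_N=|\psi|\,|P_{F'}\ell|.\tag{12}$$

Finally, $\sigma_N=0$ forces $\log q\in\operatorname{span}(\mathbf 1,a^\circ,y^\circ)$. Then $q$ is the unique maximizer of entropy among probability vectors in $F^\perp$. This has probability zero, because $\nu$ has a density on a sphere of dimension $n-1\ge1$. ∎

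The same argument applies to the Poisson model, using the Mecke formula, with $a^\circ=a$, $y^\circ=y$ and $\psi\cdot a=0$. Thus, given $(y,G,V,a,\nu)$,

$$\beta\overset{d}{=}\mu^{(d)}+\sigma^{(d)}\mathsf T,\qquad \big(\sigma^{(d)}\big)^2=\frac{|P_{F'}\ell|^2\,|a|^2}{k|a|^2-(a\cdot y)^2}.\tag{13}$$

Here $\mu^{(d)}$ is the coefficient of $y$ in the least-squares fit of $\ell$ by $y$ and $a$, and $P_{F'}\ell$ is the residual of that fit.

### B.6 High dimension

*Proof of Theorem 4.4.*

**The equations.** A Beta integral gives, for every real $c$,

$$\int_{g>0}\int_{a>-c}g^i(a+c)^j\varphi(g+a)\,da\,dg=i!\,j!\,J_{i+j+1}(c).$$

Gaussian integration by parts gives $3J_3=cJ_2+J_1$. So (7) is a probability density for every pair $c$, and

$$\mathbb P_c(y)=\frac{\pi_yJ_1(c_y)}W,\qquad \mathbb E_c[gy]=\sum_y\frac{y\pi_yJ_2(c_y)}W,\qquad \mathbb E_c[ga]=\sum_y\frac{\pi_yJ_2(c_y)\,(m(c_y)-2c_y)}{3W}.$$

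Hence (6) is equivalent to $\mathbb E_c[gy]=\mathbb E_c[ga]=0$. At a solution, $\mathbb P_c(+)/\mathbb P_c(-)=r(R)$.

The function $J_2$ is an iterated integral of $\varphi$, so it is log-concave. Thus $m=(\log J_2)'$ is nonincreasing. It is analytic and nonconstant, so it is strictly decreasing.

Consequently $2c-m(c)$ is an increasing bijection of $\mathbb R$. The second equation in (6) then makes $c_-$ a decreasing bijective function of $c_+$. Along this curve, $J_2(c_-)/J_2(c_+)$ decreases from $\infty$ to $0$. This proves existence and uniqueness in (6), and the claims about $r$.

**A product form.** Rescaling the heights changes none of $K^\pm$, $\beta$ and $V_b/G$. So we may take $f_y$ to be $\pi_y$ times the Gaussian density. Put $c_y=(G-yV_b)/\tau$, which is now random. In (10), the indicators become $a_i>-c_{y_i}$, and

$$\Psi=\tau W(c),\qquad dG\,dV=\tfrac12\tau^{k-1}\,d\tau\,de\,dc.$$

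We integrate out three variables.

- The integral over $\tau$ gives $(k-1)!\,W^{-k}$.
- The integral over $e$ gives $|S^{n-1}|$.
- The Gaussian average of $(\det A)^2$ over $\Xi'$ is $(n-1)!\,|P_Ea|^2$.

Set $g=\chi_d\,\nu\in\mathbb R^k$, where $\chi_d$ is an independent chi variable with $d$ degrees of freedom. This replaces $d\nu$ by $|S^n|(2\pi)^{-d/2}e^{-|g|^2/2}\,dg$ on $y^\perp$.

Now use $|S^{n-1}||S^n|(n-1)!=2(2\pi)^n$ and, since $a\perp g$, the identity $|g|^2+|a|^2=|g+a|^2$. The law of $(c,y,g,a)$ becomes

$$\frac{\nu\cdot\mathbf 1}{\sqrt k}\,|P_Ea|^2\prod_{i=1}^kp_c(y_i,g_i,a_i)\ \,dc\,dg\,da,\qquad g\perp y,\quad a\perp g.\tag{14}$$

The factor before the product is at most $|a|^2$.

**Localization.** We have $c_++c_->0$, so $\bar c=\max(c_+,c_-)$ bounds both $|c_\pm|$. Also $W(c)\ge\min(\pi_+,\pi_-)\max(\bar c,J_1(0))$.

Dropping the indicators in (14) bounds the density of $c$ by $k(2\pi)^{k/2}W(c)^{-k}$. So $c$ lies in a fixed box $\mathcal B$ with probability tending to one. The same Gaussian bound gives

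$$\mathbb P\big(c\in\mathcal B,\ |g|^2+|a|^2>k^2\big)\le e^{O(k)-k^2/4}.$$

Hence the event $\mathcal G=\{c\in\mathcal B,\ |g|\ge1,\ |g|^2+|a|^2\le k^2\}$ has probability tending to one.

**Removing the two constraints.** Take independent $s_1,s_2$, uniform on $[0,k^{-3}]$. Let $g'_i=e^{s_1}g_i$ on the positive class and $g_i'=g_i$ on the negative class. Let $a'=a+s_2\mathbf 1$.

The map $(g,s_1)\mapsto g'$ is injective. On $\mathcal G$, its Jacobian is at least $k^{-1/2}\sum_{y_i=1}g_i\ge1/(2\sqrt k)$. For fixed $g$, the map $(a,s_2)\mapsto a'$ is injective with Jacobian $\nu\cdot\mathbf 1\ge1$.

Both maps preserve the inequalities in (7). On $\mathcal G$ we have $|g'+a'|^2=|g+a|^2+O(1/k)$. So for large $k$, the law of $(c,y,g',a')$ restricted to $\mathcal G$ is at most

$$4k^{17/2}\,\mathbf 1_{\mathcal B}(c)\,dc\otimes p_c^{\otimes k}.$$

Under $p_c$, the variables $1,y,a,g,\log g$ have all moments, uniformly for $c\in\mathcal B$. By Rosenthal's inequality, their empirical second-moment matrix under $p_c^{\otimes k}$ deviates from its mean by any fixed amount with probability $O(k^{-10})$. This outweighs the factor $k^{17/2}$.

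On $\mathcal G$, the vectors $g',a',\log g'$ differ from $g,a,\log g$ by $o(1)$ in norm. Therefore, in probability,

$$\tfrac1k\operatorname{Gram}(\mathbf 1,y,a,g,\log g)-\mathbb E_c\big[(1,y,a,g,\log g)^{\otimes2}\big]\to0.\tag{15}$$

**Conclusion.** Since $g\cdot y=g\cdot a=0$, (15) gives $\mathbb E_c[gy]\to0$ and $\mathbb E_c[ga]\to0$. By compactness and uniqueness, $c$ converges in probability to the solution of (6). This gives the limits of $K^+/K^-$ and of $V_b/G=(c_--c_+)/(c_-+c_+)$.

We have $\ell_i=-\log g_i+\sum_jg_j\log g_j/\sum_jg_j$, and $\operatorname{Var}(ya)>0$. So the parameters in (13) are functions of the matrix in (15) that are continuous at its limit. They converge to $\mu(R)$ and $\sigma(R)$. Finally $\Delta>0$, because under $p_c$ the variable $g$ is not a function of $(y,a)$. ∎

### B.7 Extreme imbalance

*Proof of Theorem 4.5.* Let $s=-c_+$. As $R\to\infty$, both $s$ and $c_-$ tend to infinity. Directly from (5),

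$$J_j(-s)=\varphi(s)\,s^{-j-1}\big(1+O(s^{-2})\big),\qquad J_j(c_-)=\frac{c_-^j}{j!}\big(1+O(c_-^{-2})\big).$$

The second equation in (6) gives $c_-=\frac32s+O(1/s)$. Hence $\hat\beta\to5$ and $r=\frac34s^2+O(1)$.

The first equation gives $\log R=s^2/2+5\log s+O(1)$. So $s^2=2\log R-5\log\log R+O(1)$, which proves the expansion of $r$.

It remains to estimate the regression under $p_c$.

*Positive class.* The pair $(sg,\,s(a-s))$ has density proportional to $e^{-x_1-x_2-(x_1+x_2)^2/(2s^2)}$ on the positive quadrant. It converges to two independent standard exponentials. All polynomial and logarithmic moments converge too, by domination.

*Negative class.* Its probability is $1/(1+r)\sim4/(3s^2)$. On this class we can write $g=X\mathsf U$ and $a=X(1-\mathsf U)-c_-$. Here $\mathsf U$ is uniform on $[0,1]$, and $X>0$ is independent with density proportional to $x\varphi(x-c_-)$. So $(g/s,a/s)\to(\frac32\mathsf U,-\frac32\mathsf U)$ in every $L^p$, and $\log(g/s)$ has bounded moments.

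Each class contributes half of $\mathbb Eg$. The terms $\mp\log s$ therefore cancel, and $\mathbb E[g\log g]/\mathbb Eg=O(1)$. It follows that $\ell'=\ell-y\log s$ has bounded second moment on each class. Moreover $\operatorname{Var}(y\ell')\to\pi^2/6$, the variance of the logarithm of an exponential.

Put $\tilde a=a-sy$. It is of order $1/s$ on the positive class, and $\tilde a/s\to1-\frac32\mathsf U$ on the negative class. Hence

$$\mathbb E\tilde a^2\to\tfrac43\,\mathbb E\big(1-\tfrac32\mathsf U\big)^2=\tfrac13,\qquad \mathbb E[\tilde ay]=O(1/s),\qquad \mathbb E[\tilde a\ell']=O(1/s).$$

In the regression of $\ell'$ on $(y,\tilde a)$, the coefficient of $y$ is thus $O(1)$ and that of $\tilde a$ is $O(1/s)$. Returning to $\ell$ and $a$ gives

$$\mu=\log s+O(1),\qquad \Delta\to\pi^2/6.$$

Also $\mathbb Ea^2\sim s^2$ and $\operatorname{Var}(ya)=\operatorname{Var}(y\tilde a)\to\frac13$. Therefore $\sigma^2\sim\pi^2s^2/2\sim\pi^2\log R$. Since $\mu/\sigma\to0$ and $\mathsf T$ is symmetric with a density, the last claim follows. ∎
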